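# On the ordering induced by a functional depth through many projections: a quadratic variation limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal component functional depth (PCD) of Armaut, Diel and Laloë evaluates a multivariate depth at the first $J$ Karhunen–Loève scores of a curve. We ask how it orders curves when $J$ is large. With the Mahalanobis, halfspace, zonoid and projection depths, its values tend to zero. For uniformly elliptic diffusions and their iterated integrals we find the exact rate of decay, on the exponential scale for the halfspace and zonoid depths. This rate depends on the curve only through its quadratic variation. The limiting ordering therefore measures roughness, and it can be the exact reverse of a center-outward ordering. The Mahalanobis result covers semimartingales with jumps and, for sub-Gaussian processes, the sample depth with any $J=o(n)$. No eigengap and no independence of the scores are assumed.

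*Key words and phrases.* Functional depth; FPCA; halfspace depth; quadratic variation; local Weyl law.

## Introduction

A depth function is mostly used through the ordering that it induces: ranks, trimmed samples and outlier regions are unchanged by an increasing transformation of its values. For functional data, one way to obtain such an ordering is to apply a multivariate depth to the first $J$ principal component scores [16]. Armaut, Diel and Laloë [1] add a penalty for the discarded part of the curve. For fixed $J$, they show that the resulting PCD is maximal at a center of symmetry, decreases along rays and can be estimated consistently. They propose to choose $J$ by cross-validation, or so as to explain nearly all the variance.

This raises a question. *Does the ordering settle down as $J$ grows, and if so, what does it measure?*

Existing results concern the values of the depth. In infinite dimension, the halfspace and projection depths vanish almost surely for Gaussian processes, and under independence or mixing conditions on the coordinates [5, 6, 12]. This has motivated regularized versions such as [18]. The truncated squared Mahalanobis distance of a Gaussian process has a $\chi^2_J$ law [8]. In high finite dimension, exact exponents of the halfspace depth are known for product measures [7, 9] and some rotation-invariant laws, and exponential bounds are known for log-concave laws; see [4] and the references therein. The scores of a diffusion generally belong to none of these classes. Moreover, the fact that two depths tend to zero does not say which one is larger.

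We answer the question for four affine-invariant depths. After normalization, each converges to an explicit functional of the quadratic variation of the curve. For example, for a stationary diffusion $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ satisfying our assumptions, the halfspace PCD of a sample path is

$$\exp\Big(-\frac{J}{2\sup\sigma^2}\int_0^1\sigma^2(X_t)\,dt+o_{\mathbb P}(J)\Big).$$

If the volatility is largest near the center, the curves that stay near the center become the least deep. To our knowledge, these limits and this reversal are new.

Several ingredients have classical counterparts. Averages of squared Fourier coefficients recover quadratic variation [15]. The relevant property of a basis goes back to Lévy's equally dense systems [13]. Our eigenvalue asymptotics use the variational method of [2], and the halfspace bounds use exponential tilting, as in [7]. Here the basis is not explicit, and a tilt changes the volatility of the path, and hence its own cost. The proofs mainly address these two points.

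Section 1 sets out the notation and the model. Section 2 states the limit theorems for the population and sample depths. Section 3 gives examples and Section 4 concludes. The proofs are in Appendix A, and Appendix B recalls the multivariate depths.

## 1. Preliminary: the PCD and the model

Let $X$ be a square-integrable random element of $\mathbb L^2[0,1]$, with law $P$, mean $m$ and covariance operator $K$. We write $K(u)=\langle Ku,u\rangle$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, with orthonormal eigenfunctions $e_j$. Ties may be broken in any way. Put $L_J=\mathrm{Span}(e_1,\dots,e_J)$ and

$$\mathbf x^{(J)}=(\langle x-m,e_j\rangle)_{j\le J},\qquad x^J=m+\sum_{j\le J}\langle x-m,e_j\rangle e_j .$$

**Definition 1.1** ([1])**.** *For a $J$-variate depth $D_J$ and $\beta>0$,*

$$\mathrm{PCD}^J(x,P)=\frac{D_J(\mathbf x^{(J)},P_{\mathbf X^{(J)}})}{1+\big(\|x-x^J\|^2/\sum_j\lambda_j\big)^\beta}.\tag{1.1}$$

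The subscripts M, HS, Zon and Proj indicate that $D_J$ is the Mahalanobis, halfspace, zonoid or projection depth.

Let $Tz(t)=\int_0^tz(s)ds$. We consider curves of the form

$$X=x_0+T^{r-1}Z,\qquad Z_t=Z_0+\int_0^tb_s\,ds+M_t,$$

where $r\ge1$ is an integer, $x_0$ is deterministic and $Z$ is adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Taking $r>1$ gives differentiable curves. We use two sets of assumptions.

**(H1)** $\mathbb EZ_0^2<\infty$, and $b$ is progressively measurable with $\mathbb E\|b\|^2<\infty$. The process $M$ is a square-integrable càdlàg martingale with $M_0=0$ and $d\langle M\rangle_t=v_t\,dt$, where $\sup_tv_t<\infty$ a.s. The function $a(t)=\mathbb Ev_t$ is continuous and positive on $[0,1]$.

**(H2)** (H1) holds, $b$ is bounded and $dM_t=\sigma(Z_t)dW_t$ for a Brownian motion $W$. The function $\sigma>0$ is continuous, with $\underline v:=\inf\sigma^2>0$ and $\bar v:=\sup\sigma^2<\infty$. The variable $Z_0$ is either constant or atomless.

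The following probability density will describe how the principal components are spread over time:

$$w(t)=\frac{a(t)^{1/(2r)}}{c},\qquad c=\int_0^1a^{1/(2r)}.$$

Let $\mathcal C_+$ be the set of positive continuous functions on $[0,1]$. For a finite measure $\nu$ on $[0,1]$, write $\nu(\rho)=\int\rho\,d\nu$. Let $\mathrm{mad}(\nu)$ be the median of $|\mathcal N|\sqrt{\nu(v)}$, where $\mathcal N$ is a standard normal variable independent of everything else.

## 2. The PCD with many components

### 2.1. The limit theorem

The curve to be ranked is an independent copy $X^\circ$ of $X$. Its associated processes are $Z^\circ$ and $v^\circ$, and $[Z^\circ]$ is the quadratic variation of $Z^\circ$. Define

$$\Gamma_{\rm M}=\int_0^1\frac wa\,d[Z^\circ],\qquad \Gamma_{\rm HS}=\frac1{2\bar v}\int_0^1w\,d[Z^\circ],\qquad \Gamma_{\rm Proj}=\sup_{\phi\in\mathcal C_+}\frac{\int_0^1\phi\sqrt{wv^\circ}\,dt}{\mathrm{mad}(\phi^2dt)}.$$

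The last two are used under (H2), where $d[Z^\circ]=v^\circ dt$.

**Theorem 2.1.** *As $J\to\infty$, the following limits hold in probability.*

1. *Under (H1),* $\ \big(J\,\mathrm{PCD}^J_{\rm M}(X^\circ,P)\big)^{-1}\to\Gamma_{\rm M}$.
2. *Under (H2),* $\ -J^{-1}\log\mathrm{PCD}^J_{\rm HS}(X^\circ,P)\to\Gamma_{\rm HS}$. *The same limit holds for* $\mathrm{PCD}^J_{\rm Zon}$.
3. *Under (H2),* $\ \big(\sqrt J\,\mathrm{PCD}^J_{\rm Proj}(X^\circ,P)\big)^{-1}\to\Gamma_{\rm Proj}$.

### 2.2. The limiting ordering

In each case the normalization is a decreasing function of the depth. This gives the following consequence.

**Corollary 2.2.** *In any case of Theorem 2.1, let $X_1^\circ,X_2^\circ$ have law $P$, with limits $\Gamma_1,\Gamma_2$. Then*

$$\mathbb P\big(\Gamma_1<\Gamma_2\ \text{ and }\ \mathrm{PCD}^J(X^\circ_1,P)\le\mathrm{PCD}^J(X^\circ_2,P)\big)\longrightarrow0.$$

The functionals do not weight time in the same way. For $r=1$, the Mahalanobis depth weights the quadratic variation by $a^{-1/2}$, while the halfspace depth weights it by $a^{1/2}$. The first compares a curve with the average volatility. The second compares it with the largest volatility that the process can sustain. When $a$ is constant, both rank curves by $[Z^\circ]_1$.

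**Remark 2.3.** The $\mathbb L^2$ and spatial depths, also used in [1], behave differently. By dominated convergence, their PCD at $X^\circ$ tends a.s. to the corresponding Hilbert space depth, without normalization.

### 2.3. The sample depth

Let $P_n$ be the empirical measure of $n$ independent copies of $X$, independent of $X^\circ$. As in [1], the same sample is used to compute the principal components and the multivariate depth.

**Theorem 2.4.** *Let $J=J_n\to\infty$. The following limits hold in probability.*

1. *Assume (H1) and the sub-Gaussian condition $\|\langle u,X-m\rangle\|_{\psi_2}^2\le CK(u)$ for all $u$. If $J=o(n)$, then*
$$\big(J\,\mathrm{PCD}^J_{\rm M}(X^\circ,P_n)\big)^{-1}\to\Gamma_{\rm M}.$$
2. *Assume (H2) and $\mathbb EZ_0^4<\infty$. If $(\log n)/J\to\kappa\in(0,\infty]$, then*
$$-\frac1J\log\max\Big\{\mathrm{PCD}^J_{\rm HS}(X^\circ,P_n),\frac1n\Big\}\to\min(\Gamma_{\rm HS},\kappa).$$

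Since $\Gamma_{\rm HS}\le1/2$, the sample halfspace depth reproduces the whole limiting ordering when $\kappa>1/2$.

## 3. Illustrations

Throughout this section $X=Z$.

### 3.1. Reversal of the distance to the center

Let $dX_t=-X_t\,dt+\sqrt{1-X_t^2}\,dW_t$, with $X_0$ uniform on $[-1,1]$. This process is stationary and symmetric about $0$. Its covariance $e^{-|t-s|}/3$ has the form used in the simulations of [1]. Assumption (H1) holds with $a=2/3$ and $[X]_1=1-\|X\|^2$. Hence

$$J\,\mathrm{PCD}^J_{\rm M}(X^\circ,P)\longrightarrow\frac{2}{3\,(1-\|X^\circ\|^2)}.$$

Of two sample curves, the one *farther* from the center of symmetry is asymptotically the deeper.

The same holds for the sample depth whenever $J\to\infty$ and $J=o(n)$. Indeed, solving the linear drift gives $\langle u,X\rangle=\alpha X_0+\int\varphi\,dM$ with $\alpha,\varphi$ deterministic. This variable has variance $\alpha^2/3+2\|\varphi\|^2/3$, and its squared $\psi_2$ norm is at most $C(\alpha^2+\|\varphi\|^2)$.

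There is no conflict with monotonicity along rays. Dilating a curve about the center increases its quadratic variation, but independent curves do not lie on a common ray.

### 3.2. Reversal of the modified band depth

Let $F(y)=(1+e^{-y})^{-1}$, with density $p=F(1-F)$. Consider the two stationary diffusions with

$$\sigma_\pm^2=1\pm2p,\qquad\text{drift }\ \frac{(\sigma_\pm^2p)'}{2p}=(1-2F)\Big(\frac12\pm2p\Big).$$

Both are symmetric, satisfy (H2) and have marginal distribution function $F$. They therefore share the modified band depth [14], $\mathrm{MBD}(x)=\int_0^12p(x(t))\,dt$. Since $[X]_1=1\pm\mathrm{MBD}(X)$, we obtain

$$\Gamma_{\rm HS}^+=\frac{1+\mathrm{MBD}(X^\circ)}3,\qquad \Gamma_{\rm HS}^-=\frac{1-\mathrm{MBD}(X^\circ)}2 .$$

For $\sigma_-$, the halfspace, zonoid and Mahalanobis orderings converge to the MBD ordering, in the sense of Corollary 2.2. For $\sigma_+$, they converge to its exact reverse.

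### 3.3. Jumps and Gaussian processes

Let $X_t=\mathbf 1_{\{\theta\le t\}}$, where $\theta>0$ has a continuous positive density $f$ on $[0,1]$ and $\mathbb P(\theta>1)>0$. Then (H1) holds with $a=f$, and

$$\Gamma_{\rm M}=\frac{\mathbf 1_{\{\theta^\circ\le1\}}}{\sqrt{f(\theta^\circ)}\int_0^1\sqrt f}.$$

The curves that jump are ranked by the likelihood of their jump time. A related link between kernel leverage scores and densities appears in [17].

For a Gaussian process satisfying (H1), $\Gamma_{\rm M}=1$ and the limit distinguishes no curves. In that case each of the four numerators in (1.1) is a strictly decreasing function of $\sum_{j\le J}\langle x-m,e_j\rangle^2/\lambda_j$. For two independent curves, the difference of these sums is a symmetric random walk. The order of the two numerators therefore changes infinitely often.

## 4. Conclusion and perspectives

With the four depths studied here, increasing $J$ changes what the PCD measures. In the limit, the position of a curve matters only through its effect on the quadratic variation. Explaining more of the variance can thus lead away from a center-outward ordering, although maximality at the center and monotonicity along rays hold for every $J$.

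We have not treated the simplicial depth, the sample zonoid and projection depths, or rates of convergence. Another open problem is the halfspace asymptotics when the volatility is unbounded or the process jumps.

## References

[1] S. Armaut, R. Diel and T. Laloë. On a definition of a functional depth through finite projections: a FPCA approach. Preprint.

[2] M. Sh. Birman and M. Z. Solomyak. *Quantitative analysis in Sobolev imbedding theorems and applications to spectral theory*. Amer. Math. Soc., 1980.

[3] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[4] S. Brazitikos, A. Giannopoulos and M. Pafis. Half-space depth of log-concave probability measures. arXiv:2201.11992.

[5] A. Chakraborty and P. Chaudhuri. On data depth in infinite dimensional spaces. *Ann. Inst. Statist. Math.*, 66:303–324, 2014.

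[6] S. Dutta, A. K. Ghosh and P. Chaudhuri. Some intriguing properties of Tukey's half-space depth. *Bernoulli*, 17:1420–1434, 2011.

[7] M. E. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms*, 3:91–106, 1992.

[8] P. Galeano, E. Joseph and R. E. Lillo. The Mahalanobis distance for functional data with applications to classification. *Technometrics*, 57:281–291, 2015.

[9] D. Gatzouras and A. Giannopoulos. Threshold for the volume spanned by random points with independent coordinates. *Israel J. Math.*, 169:125–153, 2009.

[10] L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

[11] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23:110–133, 2017.

[12] J. Kuelbs and J. Zinn. Concerns with functional depth. arXiv:1310.0045.

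[13] P. Lévy. *Problèmes concrets d'analyse fonctionnelle*. Gauthier-Villars, 1951.

[14] S. López-Pintado and J. Romo. On the concept of depth for functional data. *J. Amer. Statist. Assoc.*, 104:718–734, 2009.

[15] P. Malliavin and M. E. Mancino. Fourier series method for measurement of multivariate volatilities. *Finance Stoch.*, 6:49–61, 2002.

[16] K. Mosler and Y. Polyakova. General notions of depth for functional data. arXiv:1208.1981.

[17] E. Pauwels, F. Bach and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*, 2018.

[18] H. Yeon, X. Dai and S. López-Pintado. Regularized halfspace depth for functional data. *J. R. Stat. Soc. Ser. B*, 87:1553–1575, 2025.

## Appendix A. Proof of Theorems 2.1 and 2.4

By translation invariance we take $x_0=0$. Constants $C$ may change from line to line.

### A.1. A local Weyl law

Let $\mathcal H$ be the space of functions in the Sobolev space $H^r[0,1]$ whose derivatives of order less than $r$ vanish at $1$. The map $u\mapsto U=(T^*)^ru$ is a bijection from $\mathbb L^2$ onto $\mathcal H$, and $\|U^{(r)}\|=\|u\|$. We always pair $u$ and $U$ in this way. Integration by parts gives

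$$\langle u,X\rangle=\ell_U(Z):=-\int_0^1U'Z\,dt=U(0)Z_0+\int_0^1U\,dZ.$$

This also defines $\int U\,dz$ for an individual path $z$.

We have $\mathrm{Var}\int U\,dM=\int aU^2$. The map $U\mapsto\langle U,b-\mathbb Eb\rangle$ is Hilbert–Schmidt from $\mathbb L^2[0,1]$ to $\mathbb L^2(\Omega)$, so its norm is arbitrarily small on a suitable subspace of finite codimension. Thus, for each $\varepsilon>0$, there is a subspace $E_\varepsilon\subset H_0^r$ of finite codimension in $\mathcal H$ such that

$$(1-\varepsilon)\int aU^2\le K(u)\le(1+\varepsilon)\int aU^2,\qquad U\in E_\varepsilon.\tag{A.1}$$

In particular, every $\lambda_j$ is positive.

To cover empirical eigenspaces as well, call a deterministic sequence of $J$-dimensional subspaces $\Lambda_J\subset\mathbb L^2$, with $J\to\infty$, *admissible* if $K$ is positive definite on $\Lambda_J$ and

$$\sum_{j\le J}\|u_j\|^2\le(1+o(1))\sum_{j\le J}\lambda_j^{-1},\tag{A.2}$$

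where $(u_j)$ is a basis of $\Lambda_J$ that is orthonormal for the form $K$. The left side is the trace of the inverse of the compression of $K$ to $\Lambda_J$. The sequence $(L_J)$ is admissible.

Fix an admissible sequence and put $V_J=(T^*)^r\Lambda_J$. Below, $V$ denotes a deterministic subspace of $V_J$ whose codimension in $V_J$ stays bounded.

**Lemma A.1.** *Under (H1), $\lambda_j\sim(c/\pi j)^{2r}$. If $\rho\in\mathcal C_+$ and $(f_j)$ is an orthonormal basis of $V$ in $\mathbb L^2(\rho\,dt)$, then*

$$J^{-1}\rho\sum_jf_j^2\longrightarrow w\quad\text{in }\mathbb L^1[0,1].$$

*Proof.* Fix a small $\varepsilon>0$ and a smooth positive $\tilde a$ with $|a/\tilde a-1|\le\varepsilon$. Define $\tilde c,\tilde w$ from $\tilde a$ as $c,w$ were defined from $a$, and put $\tau=T\tilde w$. Associate with $U$ the function $F$ given by

$$\sqrt{\tilde a}\,U=\sqrt{\tilde w}\,F\circ\tau .$$

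Then $\|F\|^2=\int\tilde aU^2$. Moreover, $U^{(r)}$ equals $\tilde c^{-r}\sqrt{\tilde w}\,F^{(r)}\circ\tau$ plus terms involving lower derivatives of $F$.

Let $(\psi_j)_{j\ge1}$ be the real trigonometric basis, ordered by frequency, and let $\mu_j=(2\pi\lfloor j/2\rfloor/\tilde c)^{2r}$. The embedding $H_0^r\subset H^{r-1}$ is compact. Hence, on a subspace $E\subset E_\varepsilon$ of finite codimension,

$$K(u)=(1+O(\varepsilon))\|F\|^2,\qquad\|u\|^2=(1+O(\varepsilon))\sum_j\mu_j\langle F,\psi_j\rangle^2.\tag{A.3}$$

The image of $E$ has finite codimension in the periodic Sobolev space of order $r$. Restriction to a subspace of finite codimension shifts min–max values by a bounded number of indices. So $\lambda_j^{-1}=(1+O(\varepsilon))\mu_j$ for large $j$, which proves the first claim.

Removing $k$ dimensions from $V$ changes $\rho\sum f_j^2$ by a function of $\mathbb L^1$ norm $k$. We may therefore assume $V\subset E$. Let $G$ be the orthogonal projection onto the image of $V$ under $U\mapsto F$, and $G_0$ the projection onto $\mathrm{Span}(\psi_1,\dots,\psi_J)$. Put $p_j=\langle G\psi_j,\psi_j\rangle\in[0,1]$. By (A.2) and (A.3), $\sum_j\mu_jp_j\le(1+C\varepsilon)\sum_{j\le J}\mu_j$ for large $J$. Consequently

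$$\sum_j|\mu_j-\mu_J|\,|p_j-\mathbf 1_{j\le J}|=\sum_j\mu_jp_j-\sum_{j\le J}\mu_j+\mu_J(J-\dim V)\le C\varepsilon J\mu_J.$$

If $|j-J|\ge\sqrt\varepsilon J$, then $|\mu_j-\mu_J|\ge\sqrt\varepsilon\mu_J/2$. It follows that

$$\|G-G_0\|_2^2=\sum_j|p_j-\mathbf 1_{j\le J}|\le C\sqrt\varepsilon J,$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

We now insert the weight. Define $h$ by $h\circ\tau=\sqrt{\rho/\tilde a}$, and let $G_h$ be the orthogonal projection onto $h\cdot\mathrm{Ran}\,G$. Since $G_h=hGh^{-1}G_h$,

$$\|(I-G_0)G_h\|_2\le\|h^{-1}\|_\infty\big(\|(I-G_0)hG_0\|_2+\|h\|_\infty\|G-G_0\|_2\big).$$

For a trigonometric polynomial $h_1$, the norm $\|(I-G_0)h_1G_0\|_2$ is bounded in $J$, and $\|(h-h_1)G_0\|_2^2\le2J\|h-h_1\|^2$. The first term in the parentheses is thus $o(\sqrt J)$. Therefore

$$\|G_h-G_0\|_2^2=2\|(I-G_0)G_h\|_2^2+J-\dim V\le C\sqrt\varepsilon J.$$

The operator $G_h-G_0$ has rank at most $2J$, so its trace norm is at most $C\varepsilon^{1/4}J$. This bounds the $\mathbb L^1$ norm of the diagonal of its kernel. The diagonal of $G_0$ is $J+O(1)$, and $\rho(t)\sum f_j(t)^2=\tilde w(t)\,G_h(\tau(t),\tau(t))$. Hence

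$$\limsup_J\Big\|J^{-1}\rho\sum_jf_j^2-\tilde w\Big\|_{\mathbb L^1}\le C\varepsilon^{1/4},$$

with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. □

For $\rho\in\mathcal C_+$, define the random element $g^\rho\in V$ by

$$\int\rho\,g^\rho U\,dt=\int U\,dZ^\circ\qquad\text{for all }U\in V.$$

Set

$$I_J(\rho)=\frac1J\int\rho\,(g^\rho)^2=\frac1J\sup_{U\in V\setminus\{0\}}\frac{(\int U\,dZ^\circ)^2}{\int\rho U^2},\qquad I(\rho)=\int\frac w\rho\,d[Z^\circ].$$

**Lemma A.2.** *Assume (H1).*

*(a) $I_J(\rho)\to I(\rho)$ in probability.*

*(b) $\mathbb E\langle g^\rho,h\rangle^2\le C_\rho\|h\|^2$ for every deterministic $h\in\mathbb L^2$.*

*(c) Under (H2), $J^{-1}(g^\rho)^2dt\to wv^\circ\rho^{-2}dt$ weakly, in probability.*

*Proof.* We omit the superscript $\circ$.

(a) With $(f_j)$ as in Lemma A.1, $JI_J(\rho)=\sum_j(\int f_j\,dZ)^2$. The drift is negligible, because $\sum_j\langle f_j,b\rangle^2\le\int b^2/\rho$. Put $k(s,t)=\sum_jf_j(s)f_j(t)$. Itô's formula gives

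$$\sum_j\Big(\int f_j\,dM\Big)^2=\int k(t,t)\,d[M]_t+2\int A_t\,dM_t,\qquad A_t=\int_{(0,t)}k(s,t)\,dM_s.$$

We have $\mathbb E\int A_t^2dt\le C\iint k^2\le CJ$. Since $\sup v<\infty$ a.s., the bracket $\int A_t^2v_t\,dt$ is $O_{\mathbb P}(J)$. By Lenglart's inequality, $\int A\,dM=O_{\mathbb P}(\sqrt J)$. Finally $[M]=[Z]$, and Lemma A.1 gives

$$\mathbb E\int\Big|\frac{k(t,t)}J-\frac w\rho\Big|\,d[M]_t=\int\Big|\frac{k(t,t)}J-\frac w\rho\Big|\,a\,dt\to0.$$

(b) We have $\langle g^\rho,h\rangle=\int U\,dZ$, where $U$ is the $\mathbb L^2(\rho\,dt)$ projection of $h/\rho$ onto $V$. Now use $\mathbb E(\int U\,dZ)^2\le C\|U\|^2$.

(c) Let $\nu_J=J^{-1}(g^\rho)^2dt$, let $\phi$ be continuous, and let $|s|$ be small. Test the supremum defining $I_J(\rho+s\phi)$ with $U=g^\rho$. This gives

$$s\,\nu_J(\phi)\ge\frac{I_J(\rho)^2}{I_J(\rho+s\phi)}-I_J(\rho).$$

By (a), the right side converges in probability to $s\int\phi\,wv\rho^{-2}+O(s^2)$. Let $s\to0$ from each side. □

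### A.2. The Mahalanobis depth

We prove the population limits for every admissible sequence. The denominator in (1.1) tends to $1$ in probability, since $\mathbb E\|X-X^J\|^2\to0$. It therefore suffices to study the numerators.

The squared Mahalanobis distance on $\Lambda_J$ is

$$d_J^2=\sup_{u\in\Lambda_J\setminus\{0\}}\frac{\langle u,X^\circ-m\rangle^2}{K(u)}.$$

Restrict the supremum to $U\in V=V_J\cap E_\varepsilon$. In a suitable $K$-orthonormal basis, this removes a bounded number of squares, each of expectation $1$. On $V$ we have $U(0)=0$ and $|\langle u,m\rangle|\le C\|U\|$. By (A.1) and Lemma A.2(a) with $\rho=a$,

$$\frac{I(a)}{1+\varepsilon}-o_{\mathbb P}(1)\le\frac{d_J^2}J\le\frac{I(a)}{1-\varepsilon}+o_{\mathbb P}(1).$$

Thus $d_J^2/J\to\Gamma_{\rm M}$, which proves Theorem 2.1(1). □

### A.3. The halfspace and zonoid depths

Write $R=\Gamma_{\rm HS}$. With the path $z=Z^\circ$ held fixed, define

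$$H_J(s)=\inf_{U\in V_J,\ \|U\|=1}\mathbb P\big(\ell_U(Z)\ge\ell_U(z)+s\big).$$

The halfspace depth is $H_J(0)$. The margin $s$ will be needed for the sample depth.

**Proposition A.3.** *Under (H2), $-J^{-1}\log H_J(s)\to R$ in probability, for each fixed $s\in\mathbb R$.*

*Proof.* **Upper bound on $H_J(s)$.** Take $V=\{U\in V_J:U(0)=0\}$, $g=g^1$ and $U=g/\|g\|$. Then $\ell_U(z)=\|g\|$, and $\|g\|^2/J\to2\bar vR$. For $\theta>0$,

$$\mathbb Ee^{\theta\ell_U(Z)}\le e^{C\theta+\bar v\theta^2/2}.\tag{A.4}$$

Hence $H_J(s)\le\exp\{-(\|g\|-C-|s|)_+^2/(2\bar v)\}$, as required.

**Lower bound on $H_J(s)$.** We steer $Z$ to a level where $\sigma$ is nearly maximal. We then imitate the high frequencies of $z$ without leaving that level.

Fix $\varepsilon\in(0,1)$. Choose $y\in\mathbb R$ and $\eta>0$ such that $\sigma^2\ge\bar v/(1+\varepsilon)$ on $[y-2\eta,y+2\eta]$. Put $s_0=\underline v/\sqrt{\bar v}$, and fix $\delta\in(0,1/2)$ with $2\sqrt\delta<\varepsilon s_0$.

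Now take $V=V_J$ and $g=g^1$. Divide $[0,1]$ into $N=\lceil\delta^2J\rceil$ equal cells. Let $\bar g$ be the function of cell averages of $g$, and put $h=g-\bar g$. By Lemma A.2(b), $\mathbb E\|\bar g\|^2\le CN$. The limit in Lemma A.2(c) has a bounded density, so

$$\|Th\|_\infty\le N^{-1/2}\max_{\text{cells }S}\|g\mathbf 1_S\|=o_{\mathbb P}(1).$$

Subtracting the average reduces the $\mathbb L^2$ norm on each cell. Thus, outside a set of paths $z$ of probability at most $C\delta+o(1)$,

$$\|\bar g\|^2\le\delta J,\qquad\|Th\|_\infty\le\frac\eta2,\qquad\|h\|^2\le(2\bar vR+\delta)J,\qquad\int_0^\delta h^2\le C\delta J.\tag{A.5}$$

Fix such a path and a unit vector $U\in V_J$. The error terms below may depend on $z_0$, but they are uniform in $U$. Let

$$A=\{|Z_0-z_0|\le1,\ U(0)(Z_0-z_0)\ge0\}.$$

Its probability is at least

$$\pi(z_0)=\min\{\mathbb P(z_0-1\le Z_0\le z_0),\ \mathbb P(z_0\le Z_0\le z_0+1)\}.$$

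This is positive for almost every $z_0$ under the law of $Z_0$. Indeed, an exceptional point of the support is not an atom, and it is an endpoint of one of the countably many complementary intervals.

On $A$, define the drift

$$\gamma=\begin{cases}(s_0\sqrt J+2J^{1/4})\,U&\text{if }\langle U,g\rangle\le s_0\sqrt J,\\[2pt](1+\varepsilon)h+\delta^{-1}(y-Z_0)\mathbf 1_{[0,\delta]}&\text{otherwise.}\end{cases}$$

In both cases, for large $J$,

$$\langle U,\gamma\rangle\ge\langle U,g\rangle+s+J^{1/4}.\tag{A.6}$$

In the second case this follows from $\langle U,\gamma-g\rangle\ge(\varepsilon s_0-2\sqrt\delta)\sqrt J-O(1)$.

Put $\vartheta=(\gamma-b)/\sigma(Z)$, so that $\int\vartheta^2\le CJ$. Girsanov's theorem gives a probability $\mathbb Q$ and a $\mathbb Q$-Brownian motion $\widetilde W$ such that

$$dZ=\gamma\,dt+\sigma(Z)\,d\widetilde W,\qquad\frac{d\mathbb P(\cdot\mid A)}{d\mathbb Q}=\exp\Big(-\int\vartheta\,d\widetilde W-\frac12\int\vartheta^2\Big).$$

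Let $B$ be the event on which

$$\sup_t\Big|\int_0^t\sigma(Z)\,d\widetilde W\Big|\le\eta,\qquad\Big|\int U\sigma(Z)\,d\widetilde W\Big|\le J^{1/4},\qquad\Big|\int\vartheta\,d\widetilde W\Big|\le J^{3/4}.$$

By a time change, the first condition has probability at least $p_\eta>0$, the probability that a Brownian motion stays in $[-\eta,\eta]$ until time $\bar v$. By Chebyshev's inequality, the other two fail with probability $O(J^{-1/2})$. So $\mathbb Q(B)\ge p_\eta/2$ for large $J$. On $A\cap B$, inequality (A.6) gives $\ell_U(Z)\ge\ell_U(z)+s$.

It remains to bound $\int\vartheta^2$ on $A\cap B$. In the first case, since $R\ge\underline v/(2\bar v)$,

$$\frac12\int\vartheta^2\le\frac{s_0^2}{2\underline v}J+o(J)\le RJ+o(J).$$

In the second case, for $t\ge\delta$,

$$Z_t=y+(1+\varepsilon)Th(t)+\int_0^t\sigma(Z)\,d\widetilde W\in[y-2\eta,y+2\eta].$$

Together with (A.5), this gives $\frac12\int\vartheta^2\le((1+\varepsilon)^3R+C\delta)J+o(J)$. Taking the infimum over $U$,

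$$H_J(s)\ge\tfrac12\,\pi(z_0)\,p_\eta\exp\{-((1+\varepsilon)^3R+C\delta)J-o(J)\}.$$

Let $J\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. □

For the zonoid depth, first note that $D_{\rm Zon}\ge D_{\rm HS}$. Indeed, suppose that every closed halfspace containing $\mathbf x$ has mass at least $\alpha>0$. The conditional mean on each such halfspace lies in that halfspace and in the zonoid region of level $\alpha$. This closed convex region therefore cannot be strictly separated from $\mathbf x$, so it contains $\mathbf x$.

Conversely, suppose that the projected curve is a barycenter for a density bounded by $1/\alpha$. Jensen's inequality gives $\alpha e^{\theta\ell_U(z)}\le\mathbb Ee^{\theta\ell_U(Z)}$. By (A.4), the upper bound obtained for $H_J(0)$ also bounds $\alpha$. This proves Theorem 2.1(2). □

### A.4. The projection depth

Part (b) of the next lemma is a standard stable limit theorem, whose short proof we include.

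**Lemma A.4.** *Assume (H2).*

*(a) If $\alpha\in\mathbb R$ and $U\in\mathbb L^2\setminus\{0\}$, then $\alpha Z_0+\int U\,dZ$ is atomless.*

*(b) Let $h_J$ be deterministic, with $h_J\to0$ weakly in $\mathbb L^2$ and $h_J^2dt\to\nu$ weakly. For every random variable $\xi$, the sum $\xi+\int h_J\,dZ$ converges in law to $\xi+\mathcal N\sqrt{\nu(v)}$.*

*Proof.* (a) After an equivalent change of measure we may take $b=0$. Call the variable $\xi$, and let $t^*$ be the first zero of $q(t)=\int_t^1U^2$. For $t<t^*$, conditionally on $\mathcal F_t$, the increment $\int_t^1U\,dZ$ is centered. Its variance is at least $\underline v\,q(t)$ and its fourth moment is at most $Cq(t)^2$. By Hölder's inequality, it takes each strict sign with conditional probability at least some constant $p>0$. So $\mathbb P(\xi=y\mid\mathcal F_t)\le1-p$ for every $y$. As $t\uparrow t^*$, the left side tends a.s. to $\mathbf 1_{\{\xi=y\}}$, which must therefore vanish.

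(b) The drift term $\langle h_J,b\rangle$ tends to $0$ pathwise. Partition $[0,1]$ into intervals $S_k$ with left endpoints $t_k$, such that no interior endpoint is an atom of $\nu$. Replace $\sigma(Z_t)$ by $\sigma(Z_{t_k})$ on $S_k$. The resulting error in $\mathbb L^2(\Omega)$ tends to $0$ with the mesh, uniformly in $J$.

The variables $\int_{S_k}h_J\,dW$ are independent and jointly Gaussian with $W$. Their variances tend to $\nu(S_k)$, and their covariances with each $W_t$ tend to $0$. They are thus asymptotically independent of $W$. By conditioning on $W$, they are also asymptotically independent of $(\xi,(Z_{t_k})_k)$. Let $J\to\infty$, then refine the partition. □

*Proof of Theorem 2.1(3).* We must show that $O_J/\sqrt J\to\Gamma_{\rm Proj}$, where

$$O_J=\sup_{U\in V_J\setminus\{0\}}\frac{|\ell_U(z)-\mathrm{Med}\,\ell_U(Z)|}{\mathrm{MAD}\,\ell_U(Z)},\qquad z=Z^\circ.$$

Fix a countable dense subset $\mathcal C$ of $\mathcal C_+$. By Lemma A.2 and a diagonal argument, every subsequence has a further subsequence along which, almost surely and for all $\rho\in\mathcal C$, the limits (a) and (c) hold and $g^\rho/\sqrt J\to0$ weakly in $\mathbb L^2$. We arrange this both for $V=V_J$ and for $V=\{U\in V_J:U(0)=0\}$. It suffices to prove convergence for a fixed path $z$ with these properties.

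*Lower bound.* Use the second choice of $V$. Put $U_J=g^\rho/\sqrt J$ and $\phi=\sqrt{wv^\circ}/\rho$. Then

$$\ell_{U_J}(z)/\sqrt J\to I(\rho)=\int\phi\sqrt{wv^\circ}.$$

By Lemma A.4(b), $\ell_{U_J}(Z)$ converges in law to $\mathcal N(\int\phi^2v)^{1/2}$, which has a positive density. Its median therefore tends to $0$ and its MAD tends to $\mathrm{mad}(\phi^2dt)$. These functions $\phi$ are dense in $\mathcal C_+$, so $\liminf O_J/\sqrt J\ge\Gamma_{\rm Proj}$.

*Upper bound.* Take any nonzero $U_J\in V_J$. Put $\alpha_J=U_J(0)$ if $Z_0$ is atomless. If $Z_0$ is constant, the initial term cancels in the ratio, and we put $\alpha_J=0$. Normalize so that $\alpha_J^2+\|U_J\|^2=1$. Along a subsequence, $\alpha_J\to\alpha$, $U_J\to U$ weakly in $\mathbb L^2$, and $(U_J-U)^2dt\to\nu$ weakly.

The variables $\xi_J=\alpha_JZ_0+\int U_J\,dZ$ are bounded in $\mathbb L^2(\Omega)$, so their medians are bounded. The numerator of the ratio is thus $|\int U_J\,dz|+O(1)$. With $V=V_J$,

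$$\int U_J\,dz=\int\rho\,g^\rho(U_J-U)+o(\sqrt J).$$

The Cauchy–Schwarz inequality gives

$$\limsup_J\frac{|\int U_J\,dz|}{\sqrt J}\le\inf_{\rho\in\mathcal C_+}\sqrt{I(\rho)\,\nu(\rho)}.\tag{A.7}$$

By Lemma A.4(b), $\xi_J$ converges in law to $\xi+\mathcal N\sqrt{\nu(v)}$, where $\xi=\alpha Z_0+\int U\,dZ$.

If $\nu=0$, then $\alpha^2+\|U\|^2=1$. So $\xi$ is atomless, by Lemma A.4(a) or by the assumption on $Z_0$. The MAD stays bounded away from $0$, and the ratio is $o(\sqrt J)$.

Suppose $\nu\ne0$. Among intervals of a given length, a centered normal law gives the most mass to the centered one. Hence the limit law gives mass at most $\mathbb P(|\mathcal N|\sqrt{\nu(v)}\le s)$ to any interval of length $2s$. It follows that $\liminf\mathrm{MAD}(\xi_J)\ge\mathrm{mad}(\nu)$.

It remains to bound the right side of (A.7) by $\Gamma_{\rm Proj}\,\mathrm{mad}(\nu)$. Let $(S_\delta)$ be the Neumann heat semigroup on $[0,1]$, whose kernels are positive, symmetric and Markov. Put

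$$\phi^2=S_\delta\nu,\qquad\rho_1=\sqrt{wv^\circ}/\phi,\qquad\rho=S_\delta\rho_1.$$

Then $\nu(\rho)=\int\phi\sqrt{wv^\circ}$. Since $wv^\circ\in\mathcal C_+$, Jensen's inequality gives, as $\delta\to0$,

$$I(\rho)\le\int\frac{S_\delta(wv^\circ)}{\rho_1}\le(1+o(1))\int\phi\sqrt{wv^\circ}.$$

The infimum in (A.7) is therefore at most $(1+o(1))\,\Gamma_{\rm Proj}\,\mathrm{mad}(\phi^2dt)$. Finally, $\mathrm{mad}(\phi^2dt)\to\mathrm{mad}(\nu)$ because $v$ has continuous paths. □

### A.5. Proof of Theorem 2.4

Let $\overline X$, $\widehat K$, $\hat\lambda_j$ and $\widehat L_J$ be the empirical versions of $m$, $K$, $\lambda_j$ and $L_J$. Given the sample, the expected squared residual of $X^\circ$ is at most

$$\sum_{j>J}\lambda_j+2\|\widehat K-K\|_{\rm tr}+\|\overline X-m\|^2,$$

because $\widehat L_J$ minimizes the empirical residual. This tends to $0$ by the law of large numbers in trace norm. The penalty again tends to $1$.

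**Admissibility of $\widehat L_J$.** We use a change of norm, as in [10]. Let $\varepsilon_n$ be the smallest number such that, for all $u$,

$$|\widehat K(u)-K(u)|+\langle u,\overline X-m\rangle^2\le\varepsilon_n\big(K(u)+\lambda_J\|u\|^2\big).\tag{A.8}$$

We claim that $\varepsilon_n\to0$ in probability. In case (2), fourth moments give $\varepsilon_n=O_{\mathbb P}(n^{-1/2}/\lambda_J)$, and $J=O(\log n)$.

In case (1), we use the following consequence of [11, Theorem 9]. Consider centered sub-Gaussian vectors in a Hilbert space, with a fixed sub-Gaussian constant and covariance $\Sigma$ satisfying $1/2\le\|\Sigma\|\le1$ and $\mathrm{tr}\,\Sigma\le n$. Then the empirical second moment operator is within $O_{\mathbb P}(\sqrt{\mathrm{tr}\,\Sigma/n})$ of $\Sigma$ in operator norm. Apply this to $(K+\lambda_J)^{-1/2}(X-m)$. By Lemma A.1, its covariance has trace $\sum_j\lambda_j/(\lambda_j+\lambda_J)=O(J)$. The squared norm of its sample mean has expectation $O(J/n)$. This proves the claim.

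Passing to subsequences, we may assume that $\varepsilon_n\to0$ a.s. Applying (A.8) on $L_j$ gives $\hat\lambda_j\ge(1-2\varepsilon_n)\lambda_j$ for $j\le J$. On $\widehat L_J$ we then have $\lambda_J\|u\|^2\le\widehat K(u)/(1-2\varepsilon_n)$. By (A.8), uniformly on $\widehat L_J$ and for large $n$,

$$\widehat K(u)=(1+o(1))K(u),\qquad\langle u,\overline X-m\rangle^2=o(K(u)),\qquad\lambda_J\|u\|^2\le2K(u).\tag{A.9}$$

The left side of (A.2) for $\widehat L_J$ is thus $(1+o(1))\sum_{j\le J}\hat\lambda_j^{-1}$. So $(\widehat L_J)$ is a.s. admissible, and Sections A.2 and A.3 apply conditionally on the sample.

By (A.9), the sample Mahalanobis distance equals $(1+o(1))d_J+o(1)$, with $d_J$ computed on $\widehat L_J$. This proves (1).

**The sample halfspace depth.** The directions in $\widehat L_J$ depend on the sample, so we compare them with a fixed class of halfspaces. We have $U(0)^2\le2\|U\|\|U'\|$ and $\|U\|,\|U'\|\le\|u\|$. Hence (A.9) gives, on $\widehat L_J$,

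$$\lambda_J\|u\|^2\le C\big(U(0)^2+\|U\|^2\big)\le C\|U\|\|u\|.$$

Thus $\|u\|\le CJ^{2r}$ when $\|U\|=1$.

Let $N=\lceil\log n\rceil^{9r}$ and $Z^N_t=Z_{\lfloor Nt\rfloor/N}$. The exponential martingale inequality gives, for large $n$,

$$\mathbb P\big(\|Z-Z^N\|_\infty>N^{-1/4}\big)\le2Ne^{-\sqrt N/(8\bar v)}\le n^{-2}.$$

Outside this event, $|\ell_U(Z)-\ell_U(Z^N)|\le CJ^{2r}N^{-1/4}\le1/2$ for all the unit vectors $U$ under consideration. With probability tending to one, this holds for all $n$ sample paths.

The sets $\{\ell_U(Z^N)\ge s\}$ are halfspaces in the $N$ grid values. By the relative Vapnik–Chervonenkis inequalities [3, Section 5.1], with probability tending to one, every halfspace $S$ in these values satisfies

$$\tfrac12P(S)-\delta_n\le P_n(S)\le2P(S)+\delta_n,\qquad\delta_n=\frac{CN\log n}n=n^{-1+o(1)}.$$

Let $\widehat D$ be the sample halfspace depth of the projected curve. Pass from $Z$ to $Z^N$ under $P_n$, apply these inequalities, and pass back under $P$. This gives

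$$\tfrac12H_J(1)-2\delta_n\le\widehat D\le2H_J(-1)+3\delta_n,$$

with $H_J$ computed on $\widehat L_J$. By Proposition A.3, $H_J(\pm1)=\exp\{-J\,\Gamma_{\rm HS}+o_{\mathbb P}(J)\}$. Since $-J^{-1}\log\delta_n\to\kappa$, statement (2) follows. □

## Appendix B. The multivariate depths

Let $\mathbf X$ be a random vector of $\mathbb R^J$ with mean $\mu$ and invertible covariance $\Sigma$. Write Med for the median and MAD for the median absolute deviation.

- *Mahalanobis depth:* $D_{\rm M}(\mathbf x)=\big(1+(\mathbf x-\mu)^\top\Sigma^{-1}(\mathbf x-\mu)\big)^{-1}$.
- *Halfspace depth:* $D_{\rm HS}(\mathbf x)=\inf_{u\ne0}\mathbb P(\langle u,\mathbf X-\mathbf x\rangle\ge0)$.
- *Zonoid depth:* $D_{\rm Zon}(\mathbf x)$ is the supremum of the $\alpha\in(0,1]$ for which $\mathbf x$ lies in the compact convex region $\{\mathbb E[\mathbf Xp(\mathbf X)]:0\le p\le1/\alpha,\ \mathbb Ep(\mathbf X)=1\}$, with $\sup\emptyset=0$.
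- *Projection depth:* $D_{\rm Proj}(\mathbf x)=\Big(1+\sup_{u\ne0}\dfrac{|\langle u,\mathbf x\rangle-\mathrm{Med}\langle u,\mathbf X\rangle|}{\mathrm{MAD}\langle u,\mathbf X\rangle}\Big)^{-1}$.
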